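\documentclass[11pt]{amsart}

\usepackage{amssymb,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\loja}{\L ojasiewicz}
\newcommand{\1}{\mathbf 1}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\IA}{{\mathbb A}}
\newcommand{\IG}{{\mathbb G}}
\newcommand{\IL}{{\mathbb L}}
\newcommand{\IM}{{\mathbb M}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}

\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title[A short proof of convergence of SGD on \L ojasiewicz-landscapes]
{A short proof of the convergence of stochastic gradient descent on \L ojasiewicz-landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}


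\begin{abstract}
In this article, we give a short proof of a theorem of Dereich and Kassing: if the objective function satisfies local \loja-inequalities, then a stochastic gradient scheme with gradient-like drift and suitable polynomial step-sizes converges almost surely on the event that it is bounded. We apply an explicit, bounded, time-dependent transformation to the target value and show that, up to a summable error, each step lowers its conditional mean by a multiple of the length of the drift. The proof needs only Taylor's formula and the convergence of $L^2$-bounded martingales. It covers the full range of parameters and shows that the higher moments assumed in the original theorem can be replaced by second moments.
\end{abstract}

\maketitle

\section{Introduction}

This article is concerned with the convergence of the iterates of stochastic gradient descent (SGD) for a continuously differentiable objective function $f:\R^d\to\R$. On a filtered probability space $(\Omega,\cF,(\cF_n)_{n\in\N_0},\P)$, let $(X_n)_{n\in\N_0}$ be an adapted process in $\R^d$ with
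\begin{align}\label{eq:main}
	X_n=X_{n-1}+\gamma_n(\Gamma_n+D_n)
\end{align}
for all $n\in\N$. Here,
\begin{itemize}
	\item the \emph{step-size} $\gamma_n>0$ is deterministic,
	\item the \emph{drift} $\Gamma_n$ is $\cF_{n-1}$-measurable, and
	\item the \emph{perturbation} $D_n$ is $\cF_n$-measurable.
\end{itemize}
Plain SGD is the case $\Gamma_n=-\nabla f(X_{n-1})$.

Recursions of this kind go back to Robbins and Monro~\cite{RM51}. If the critical points of $f$ are not isolated, then even a bounded trajectory of the gradient flow may fail to converge. \loja~\cite{Loj65,Loj84} ruled this out for analytic functions by means of his gradient inequality; see~\cite{Kur98} for definable functions and~\cite{AMA05} for deterministic descent methods. For SGD, convergence under a \loja-inequality was shown by Tadi\'c~\cite{Tad15}. For noise of bounded variance and step-sizes $n^{-\gamma}$, his condition requires $\gamma>\frac34$. Dereich and Kassing~\cite{DK24} reached $\gamma>\frac23$ and allowed general gradient-like drifts as well as polynomially growing or decaying noise. The analogous threshold in continuous time is sharp~\cite{DK22}.

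The proof in~\cite{DK24} first establishes convergence of $(f(X_n))$ and $(\nabla f(X_n))$. It then treats one critical level at a time. The paths that do not undershoot the level by too much are controlled through a comparison with a differential equation, and a separate argument shows that the remaining paths are unlikely to return.

The simplest alternative known to us is due to Qiu, Ma and Milzarek~\cite{QMM24}, with an abstract version by Qiu, Ma, Li and Milzarek~\cite{QMLM24}. They group the iterations into time windows, estimate the maximal noise and the displacement in each window, and derive an approximate descent inequality from window to window. From this they obtain convergence of $(f(X_n))$ and $(\nabla f(X_n))$, and they conclude with a pathwise \loja\ argument. Their results apply for $\gamma>\frac23$ and are stated for plain SGD and momentum versions of it, with bounded variance and a globally Lipschitz continuous gradient. Direct supermartingale arguments are available for the target values when a \loja-inequality holds globally with respect to $\inf f$, see~\cite{Weg26} and the references therein. In that situation the only critical level cannot be undershot.

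We prove the main theorem of~\cite{DK24} by summing a single one-step inequality, namely~\eqref{eq:key} below. This inequality is valid above, below and between the critical levels. Therefore, we need no time windows, no analysis of undershoots and no prior information on the limits of $(f(X_n))$ and $(\nabla f(X_n))$.

To state the theorem we recall two definitions from~\cite{DK24}.

\begin{defi}\label{def:events}
	For $q\ge2$ and positive reals $(\sigma_n)_{n\in\N}$ we consider the events
	\begin{align*}
		\IL&=\Bigl\{\limsup_{n\to\infty}|X_n|<\infty\Bigr\},\\
		\IG&=\Bigl\{\liminf_{n\to\infty}\frac{\langle-\nabla f(X_{n-1}),\Gamma_n\rangle}{|\nabla f(X_{n-1})|^2}>0,\ \liminf_{n\to\infty}\frac{|\nabla f(X_{n-1})|}{|\Gamma_n|}>0\Bigr\},\\
		\IM^{\sigma,q}&=\Bigl\{\limsup_{n\to\infty}\frac{\E[|D_n|^q|\cF_{n-1}]^{1/q}}{\sigma_n}<\infty,\ \E[D_n|\cF_{n-1}]=0\text{ eventually}\Bigr\}.
	\end{align*}
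	Here $\frac00:=\infty$, and conditional expectations are taken in the generalised sense, so that $D_n$ need not be integrable.
\end{defi}

\begin{defi}\label{def:loja}
	A $C^1$-function $f:\R^d\to\R$ with locally Lipschitz continuous gradient is a \emph{\loja-function} if, for each critical point $x$, there are $c>0$ and $\theta\in[\frac12,1)$ such that
	\begin{align}\label{eq:loja}
		|\nabla f(y)|\ge c\,|f(y)-f(x)|^\theta
	\end{align}
	for all $y$ in a neighbourhood of $x$.
\end{defi}

\begin{theorem}\label{theo}
	Let $f$ be a \loja-function and let $\gamma_n=C_\gamma n^{-\gamma}$ and $\sigma_n=n^\sigma$, where $C_\gamma>0$, $\gamma\in(\frac12,1]$, $\sigma\in\R$ and
	\begin{align*}
		\tfrac23(\sigma+1)<\gamma.
	\end{align*}
	Then, for every $q\ge2$, almost surely on $\IL\cap\IG\cap\IM^{\sigma,q}$, the sequence $(X_n)_{n\in\N_0}$ has a limit, and this limit is a critical point of $f$.
\end{theorem}

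\begin{rem}
	In~\cite{DK24} the theorem carries the further hypothesis $q>(2\gamma-\sigma-1)^{-1}$, which we do not need. For plain SGD with bounded variance, it was already shown in~\cite{QMM24,QMLM24} that second moments suffice. These two articles also give rates and weaken the boundedness assumption; neither question is pursued here.
\end{rem}

\begin{rem}
	Let us describe the idea and the origin of its ingredients.
	\begin{enumerate}
		\item On a compact set one has $|\nabla f|\ge\dist(f,\Lambda)^\beta$ for a finite set $\Lambda$ of levels and some $\beta<1$. If $\Phi'=\dist(\cdot,\Lambda)^{-\beta}$, then $\Phi\circ f$ is bounded on this set and decreases along the gradient flow by at least the distance travelled. This is the classical argument of~\cite{Loj84,Kur98}. Noise can push the target value across the singularities of $\Phi'$, and so we use at time $n$ a function $\Phi_n$ with
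		\begin{align*}
			\Phi_n'=(\dist(\cdot,\Lambda)+\eps_n)^{-\beta},
		\end{align*}
		where $(\eps_n)$ is deterministic and decreases to zero. This function can be expanded to second order on the whole real line, and the expansion can be put under a conditional expectation. To our knowledge, this is the new step.
		\item The other ingredients are borrowed. A single inequality across several critical levels appears, for definable functions, in~\cite[Proposition~5]{Jos23}. Shifting the argument of the desingularising function by a null sequence is used in the pathwise arguments of~\cite{LMQ23} and~\cite[Lemma~4.3]{QMM24}. There, the shift is a tail sum of errors which restores monotonicity. From~\cite{DK24} we take the localisation, the reduction to the expected length of the drift, the choice of $\beta$ close to one, and the observation that the descent dominates the variance of the linear noise term. The final summation is in the spirit of Robbins and Siegmund~\cite{RS71}. No result from these articles is used in the proof.
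	\end{enumerate}
\end{rem}

The rest of the article consists of the proof.

\section{Proof of Theorem~\ref{theo}}

Section~\ref{sec21} contains a calculus lemma. In Section~\ref{sec22}, we use it to bound the expected length of the drift under two assumptions, one on the landscape and one on the step-sizes. Both are verified in Section~\ref{sec23}, and the theorem is deduced in Section~\ref{sec24}. Throughout, we write
\begin{align*}
	g_n=|\nabla f(X_{n-1})|.
\end{align*}

\subsection{An estimate for transformed target values}\label{sec21}

\begin{lemma}\label{le:taylor}
	Let $\eps>0$ and $\beta\in(0,1)$, let $h:\R\to[\eps,\infty)$ be $1$-Lipschitz and let $\Phi$ be a primitive of $h^{-\beta}$. If $y,z,u\in\R$ and $r\ge0$ satisfy $z\le y+u+r$, then
	\begin{align*}
		\Phi(z)\le\Phi(y)+\frac{u+u^2/\eps}{h(y)^\beta}+\frac r{\eps^\beta}.
	\end{align*}
\end{lemma}

\begin{proof}
	Since $0<\Phi'\le\eps^{-\beta}$, we have $\Phi(z)\le\Phi(y+u)+\eps^{-\beta}r$. Moreover, $|t^\beta-1|\le|t-1|$ for $t>0$, so that for all $s\in\R$
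	\begin{align*}
		\Bigl|\frac{\Phi'(y+s)}{\Phi'(y)}-1\Bigr|\le\Bigl|\frac{h(y)}{h(y+s)}-1\Bigr|\le\frac{|s|}\eps.
	\end{align*}
	Integration over the interval between $0$ and $u$ gives
	$|\Phi(y+u)-\Phi(y)-\Phi'(y)u|\le\Phi'(y)u^2/\eps$.
\end{proof}

\subsection{Bounding the length of the drift}\label{sec22}

Fix $C,N\in\N$ and let $K=\{x\in\R^d:|x|\le C\}$. For $n\ge N$, let $\IA_n$ be the event that, for all $\ell=N,\dots,n$,
\begin{align}\begin{split}\label{eq:events}
	&X_{\ell-1}\in K,\qquad \langle\nabla f(X_{\ell-1}),\Gamma_\ell\rangle\le-g_\ell^2/C,\qquad|\Gamma_\ell|\le Cg_\ell,\\
	&\E[D_\ell|\cF_{\ell-1}]=0,\qquad\E[|D_\ell|^2|\cF_{\ell-1}]\le C\sigma_\ell^2.
\end{split}\end{align}
These events decrease in $n$, and $\IA_n\in\cF_{n-1}$.

\begin{prop}\label{prop:drift}
	Let $\nabla f$ be locally Lipschitz continuous and assume the following for some $\beta\in(0,1)$.\smallskip

	\noindent{\bf Landscape.} There is a finite, non-empty set $\Lambda\subset\R$ with
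	\begin{align}\label{eq:global}
		|\nabla f(x)|\ge\dist(f(x),\Lambda)^\beta\quad\text{for all }x\in K.
	\end{align}

	\noindent{\bf Step-sizes.} There is a decreasing sequence $(\eps_n)_{n\in\N}$ in $(0,1]$ with
	\begin{align}\label{eq:steps}
		\mathrm{(a)}\ \ \frac{\gamma_n(1+\sigma_n^2)}{\eps_n}\to0,\qquad
		\mathrm{(b)}\ \ \sum_{n=1}^\infty\gamma_n\eps_n^\beta<\infty,\qquad
		\mathrm{(c)}\ \ \sum_{n=1}^\infty\frac{\gamma_n^2\sigma_n^2}{\eps_n^\beta}<\infty.
	\end{align}

	\noindent Then $\sum_{n\ge N}\gamma_n\E[\1_{\IA_n}g_n]<\infty$.
\end{prop}

\begin{proof}
	Let $\bar f$ be the product of $f$ and a smooth, compactly supported function that equals one on a neighbourhood of $K$. Let $\kappa>0$ be a common bound for $|\bar f|$, $|\nabla\bar f|$ and the Lipschitz constant of $\nabla\bar f$ on $\R^d$. By (a), there is an $n_0>N$ such that for all $n\ge n_0$
	\begin{align}\label{eq:large}
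		\kappa C^2\gamma_n\le\frac1{2C}\qquad\text{and}\qquad\frac{\gamma_n(\kappa^2+C\sigma_n^2)}{\eps_n}\le\frac1{4C}.
	\end{align}

	\noindent\underline{Step 1:} We define the Lyapunov process. As $\Lambda$ is finite and $\beta<1$, the integral $I=\int_{-\kappa}^\kappa\dist(s,\Lambda)^{-\beta}\,ds$ is finite. Set
	\begin{align*}
		\Phi_n(y)=I-\int_y^\kappa\frac{ds}{(\dist(s,\Lambda)+\eps_n)^\beta}\qquad\text{and}\qquad V_n=\Phi_n(\bar f(X_n)).
	\end{align*}
	Since $(\eps_n)$ decreases, we have $0\le\Phi_n\le\Phi_{n-1}\le I$ on $[-\kappa,\kappa]$. In particular,
	\begin{align}\label{eq:mono}
		0\le V_n\le I\qquad\text{and}\qquad\Phi_n(\bar f(X_{n-1}))\le V_{n-1}.
	\end{align}

	\noindent\underline{Step 2:} We estimate one increment. Let $n\ge n_0$ and argue on $\IA_n$, where $\bar f$ and $f$ agree near $X_{n-1}$. By Taylor's formula, \eqref{eq:events} and the first inequality in~\eqref{eq:large},
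	\begin{align*}
		\bar f(X_n)&\le\bar f(X_{n-1})+\gamma_n\langle\nabla f(X_{n-1}),\Gamma_n+D_n\rangle+\kappa\gamma_n^2(|\Gamma_n|^2+|D_n|^2)\\
		&\le\bar f(X_{n-1})+U_n+\kappa\gamma_n^2|D_n|^2,
	\end{align*}
	where
	\begin{align*}
		U_n=-\frac{\gamma_ng_n^2}{2C}+\gamma_n\langle\nabla f(X_{n-1}),D_n\rangle.
	\end{align*}
	Given $\cF_{n-1}$, the variable $U_n$ has mean $-\gamma_ng_n^2/(2C)$ and variance at most $C\gamma_n^2g_n^2\sigma_n^2$. With $g_n\le\kappa$ and the second inequality in~\eqref{eq:large} we get
	\begin{align}\label{eq:U}
		\E\Bigl[U_n+\frac{U_n^2}{\eps_n}\Big|\cF_{n-1}\Bigr]\le-\frac{\gamma_ng_n^2}{2C}+\frac{\gamma_n^2g_n^2(\kappa^2+C\sigma_n^2)}{\eps_n}\le-\frac{\gamma_ng_n^2}{4C}.
	\end{align}
	Now apply Lemma~\ref{le:taylor} to $\Phi_n$, with $\eps=\eps_n$, $h=\dist(\cdot,\Lambda)+\eps_n$, $y=\bar f(X_{n-1})$, $z=\bar f(X_n)$, $u=U_n$ and $r=\kappa\gamma_n^2|D_n|^2$. By~\eqref{eq:global} and the subadditivity of $t\mapsto t^\beta$, we have $h(y)^\beta\le g_n+\eps_n^\beta$. Thus \eqref{eq:mono} and~\eqref{eq:U} yield
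	\begin{align*}
		\E[V_n|\cF_{n-1}]\le V_{n-1}-\frac{\gamma_n}{4C}\,\frac{g_n^2}{g_n+\eps_n^\beta}+\kappa C\,\frac{\gamma_n^2\sigma_n^2}{\eps_n^\beta}.
	\end{align*}
	Since $g_n^2/(g_n+\eps_n^\beta)\ge g_n-\eps_n^\beta$, we arrive at
	\begin{align}\label{eq:key}
		\E[V_n|\cF_{n-1}]\le V_{n-1}-\frac{\gamma_ng_n}{4C}+e_n\qquad\text{on }\IA_n,
	\end{align}
	where $e_n=\gamma_n\eps_n^\beta+\kappa C\gamma_n^2\sigma_n^2\eps_n^{-\beta}$ is summable by (b) and (c).\smallskip

	\noindent\underline{Step 3:} We sum over $n$. As $\IA_{n+1}\subset\IA_n\in\cF_{n-1}$ and $V_n\ge0$, inequality~\eqref{eq:key} gives, for $n\ge n_0$,
	\begin{align*}
		\frac{\gamma_n}{4C}\,\E[\1_{\IA_n}g_n]\le\E[\1_{\IA_n}V_{n-1}]-\E[\1_{\IA_{n+1}}V_n]+e_n.
	\end{align*}
	The expectations on the right telescope, so that
	\begin{align*}
		\sum_{n\ge n_0}\gamma_n\E[\1_{\IA_n}g_n]\le4C\Bigl(I+\sum_{n\ge n_0}e_n\Bigr)<\infty.
	\end{align*}
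	Each of the finitely many terms with $n<n_0$ is at most $\kappa\gamma_n$.
\end{proof}

\subsection{Verifying the assumptions}\label{sec23}

\begin{lemma}\label{le:assu}
	In the setting of Theorem~\ref{theo}, both assumptions of Proposition~\ref{prop:drift} hold for all $\beta<1$ that are sufficiently close to one.
\end{lemma}

\begin{proof}
	\emph{Landscape.} Every $x\in K$ has an open neighbourhood $W_x$ on which~\eqref{eq:loja} holds with some $c>0$ and $\theta\in[\frac12,1)$. This is true by definition if $x$ is critical, and by continuity otherwise. Pick $\beta_x\in(\theta,1)$ and shrink $W_x$ so that $|f(y)-f(x)|^{\beta_x-\theta}\le\min(c,1)$ for $y\in W_x$. Then
	\begin{align*}
		|\nabla f(y)|\ge|f(y)-f(x)|^\beta\quad\text{for all }y\in W_x\text{ and }\beta\ge\beta_x.
	\end{align*}
	Cover $K$ by finitely many sets $W_{x_1},\dots,W_{x_m}$. Then~\eqref{eq:global} holds with $\Lambda=\{f(x_1),\dots,f(x_m)\}$ for every $\beta\ge\max_i\beta_{x_i}$.\smallskip

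	\emph{Step-sizes.} The conditions $\gamma>\frac12$ and $\gamma>\frac23(\sigma+1)$ say precisely that there is a number $a$ with
	\begin{align*}
		1-\gamma<a<\min(\gamma,\,2\gamma-2\sigma-1).
	\end{align*}
	Note that $a>0$ and take $\eps_n=n^{-a}$. In~\eqref{eq:steps}, property (a) holds since $a-\gamma<0$ and $a-\gamma+2\sigma<\gamma-1\le0$. Property (b) holds as soon as $\gamma+a\beta>1$, which is the case for $\beta$ close to one. Property (c) holds since $2\gamma-2\sigma-a\beta>1$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo}}\label{sec24}

By the conditional Jensen inequality, $\IM^{\sigma,q}\subset\IM^{\sigma,2}$ up to a null set. Hence, for almost every outcome in $\IL\cap\IG\cap\IM^{\sigma,q}$, there are $C,N\in\N$ such that~\eqref{eq:events} holds for all $\ell\ge N$. There are only countably many such pairs, so it suffices to fix $C$ and $N$ and to argue on $\IA_\infty=\bigcap_{n\ge N}\IA_n$. On this event, \eqref{eq:main} gives, for $n\ge N$,
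\begin{align*}
	X_n=X_{N-1}+\sum_{\ell=N}^n\gamma_\ell\Gamma_\ell+\sum_{\ell=N}^n\1_{\IA_\ell}\gamma_\ell D_\ell.
\end{align*}
By Proposition~\ref{prop:drift} and Lemma~\ref{le:assu}, we have $\sum_\ell\gamma_\ell g_\ell<\infty$, almost surely on $\IA_\infty$. Since $|\Gamma_\ell|\le Cg_\ell$, the first sum then converges absolutely. The second sum is a martingale whose second moments are bounded by $C\sum_\ell\gamma_\ell^2\sigma_\ell^2$. This bound is finite by~\eqref{eq:steps}(c), so the martingale converges almost surely.

Therefore, almost surely on $\IA_\infty$, the sequence $(X_n)$ has a limit $X_\infty$, and $g_n\to|\nabla f(X_\infty)|$. Since $\sum_n\gamma_ng_n<\infty$ while $\sum_n\gamma_n=\infty$, it follows that $\nabla f(X_\infty)=0$.\qed

\end{document}
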